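# On the Krylov acceleration of elimination preconditioners for diagonally dominant Stieltjes matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Preconditioners that eliminate $m$ entries in each row of a Z-matrix improve the Jacobi and Gauss–Seidel methods, but they destroy symmetry. For diagonally dominant Stieltjes matrices we ask whether a Krylov subspace method still reduces the number $K$ of stationary iterations to $\sqrt K$, up to a factor logarithmic in the order and the condition number. For $m=1$ it does, for every choice of the entries and for both methods. For $m=2$ the acceleration can be lost almost entirely: on certain tridiagonal systems preconditioned GMRES needs $K/(\log K)^{O(1)}$ steps, nearly the square of what diagonally scaled conjugate gradients need. The loss can always be avoided. For every $m$, one linear program yields a pattern and a diagonal shift for which GMRES attains the square root of the best Jacobi count of any $m$-entry elimination, up to the same logarithmic factor and with constants independent of $m$.

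*MSC:* Primary 65F10

*Keywords:* Jacobi and Gauss–Seidel methods; Stieltjes matrices; Elimination preconditioners; GMRES

## 1. Introduction and preliminaries

We study the system $Ax=b$, where $A\in\mathbb R^{n,n}$ is a *diagonally dominant Stieltjes matrix*. This means that $A$ is symmetric positive definite, $a_{ij}\le0$ for $i\ne j$, and $A\mathbf 1\ge0$, where $\mathbf 1$ is the vector of ones. We write $\kappa$ for the spectral condition number of $A$ and put $\Lambda=\sqrt n\,\kappa$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

For $T\subset\{1,\dots,n\}$, let $G_T\ge0$ be the inverse of the principal submatrix $A[T]$, bordered with zeros. The matrix $\Pi_T=I-G_TA$ is nonnegative, vanishes on $T\times T$ and satisfies $\Pi_T\mathbf 1\le\mathbf 1$. Given sets $T_i\ni i$, $i=1(1)n$, define
$$
e_i^TP=e_i^TG_{T_i},\qquad B=I-PA\ge0. \tag{1.1}
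$$
Up to row scaling, $P$ is the multiindexed preconditioner $I+S$ of Noutsos and Tzoumas [15], which eliminates the entries of row $i$ in the columns $T_i\setminus\{i\}$. The matrix $B$ is their Jacobi matrix $\widetilde B$. We denote the associated Gauss–Seidel matrix by $H$.

For $W\ge0$ with $\rho(W)<1$, put
$$
K(W)=\|(I-W)^{-1}\|_\infty .
$$
If $W\mathbf 1\le\mathbf 1$, the least $k$ with $\|W^k\|_\infty\le\frac12$ lies between $K(W)/2$ and $2K(W)$. So $K(W)$ is the iteration count of the stationary method. Since $(I-B)A^{-1}\mathbf 1=P\mathbf 1$ and $p_{ii}\ge1/a_{ii}$, we have $\rho(B)<1$ and $K(B)\le\Lambda$.

Milaszewicz [12] eliminated one column, Gunawardena et al. [8] the first upper diagonal, and Kotakemori et al. [10] the largest upper entry of each row. Noutsos and Tzoumas [15] allowed arbitrary positions, proved that the spectral radii never increase, and asked for the best choice. Construction (1.1) also occurs as a sparse approximate inverse [2,1]. When rows share their sets it is the restricted additive Schwarz method [3], whose stationary convergence was proved by Frommer and Szyld [6].

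Section 4 of [15] proposes these preconditioners for Krylov subspace methods. It argues, partly from numerical evidence, that one pattern speeds up those methods, and it expects the same of other patterns. Without elimination the square-root gain is classical, through Chebyshev iteration or Kahan's SOR theorem (see [18]). After elimination $P$ is in general nonsymmetric. Bounds for positive definite preconditioners, such as [17], then do not apply, and semi-iterative theory [5] needs more information about the spectrum than its radius.

In Section 2 we prove the square-root law for all preconditioners with one entry per row. In Section 3 we show that two entries per row can leave only a polylogarithmic gain. In Section 4 we construct, for any number of entries, a preconditioner that attains the square root of the optimal Jacobi count. Section 5 lists what remains open.

Both positive results rest on the following lemma about the cusp
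$$
\mathcal C_s=\{\lambda\in\mathbb C:\ (\operatorname{Im}\lambda)^2<s|\lambda|^3\},\qquad s\ge1.
$$
Points outside $\mathcal C_s$ satisfy $|\lambda|\le1/s$. The quadratic in the proof is that of Nesterov's method [13].

**Lemma 1.1.** *For $0<\varepsilon\le1$ there are real polynomials $p_k$ of degree at most $k$, with $p_k(0)=1$, such that the following hold with $c,C$ depending only on $s$.*

(a) *If $\lambda\in\mathcal C_s$ and $|1-\lambda|\le1-\varepsilon$, then $|p_k(\lambda)|\le Ce^{-ck\sqrt\varepsilon}$.*

(b) *Let $W\ge0$, $\rho(W)<1$, $K=K(W)$ and $\varepsilon=1/(2K)$. Suppose that*
$$
\|(I-W-\lambda I)^{-1}\|_\infty\le\Gamma/|\operatorname{Im}\lambda|\quad\text{for all }\lambda\notin\mathcal C_s\cup\{0\}. \tag{1.2}
$$
*Then $\|p_k(I-W)\|_\infty\le C(1+\Gamma)K^2e^{-ck/\sqrt K}$.*

**Proof.** (a) Put $a=128s^4$ and
$$
\Omega=\{\lambda:\ |1-\lambda|\le1-\varepsilon,\ (\operatorname{Im}\lambda)^2\le a(\operatorname{Re}\lambda)^3\}.
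$$
In the disc $|1-\lambda|\le1-\varepsilon$ we have $|\lambda|^2\le2\operatorname{Re}\lambda$. A point of the disc with $(\operatorname{Im}\lambda)^2\ge a(\operatorname{Re}\lambda)^3$ therefore has $|\lambda|\le1/(2s)$. It lies outside $\mathcal C_s$, because $(\operatorname{Im}\lambda)^2$ is at least $|\lambda|^2/2$ if $|\operatorname{Im}\lambda|\ge\operatorname{Re}\lambda$, and at least $a|\lambda|^3/3$ otherwise. So it suffices to bound $p_k$ on $\Omega$.

For $\lambda\in\Omega$ write $1-\lambda/2=e^{-x-\mathrm iy}$ with $|y|\le\pi/2$. From $|1-\lambda/2|^2\le1-\operatorname{Re}\lambda/2$ we get $x\ge\operatorname{Re}\lambda/4\ge\varepsilon/4$. If $\operatorname{Re}\lambda\le1$, then $|y|\le|\operatorname{Im}\lambda|$. Otherwise $x\ge1/4$. In both cases $y^2\le64ax^3$. With $\ell=\lceil3072a\rceil$ it follows that
$$
\nu(\lambda):=\big(e^{\varepsilon/8}(1-\lambda/2)\big)^\ell=e^{-X-\mathrm iY},\qquad X\ge\ell x/2,\quad Y=\ell y,\quad 6Y^2\le X^3.
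$$
Let $\sigma=1/\nu-1=e^{X+\mathrm iY}-1$. Differentiation in $Y$ gives $|\arg\sigma|\le|Y|(1+1/X)$. Hence
$$
(\arg\sigma)^2\le X(1+X)^2/6\le e^X-1\le|\sigma|,
$$
and so $|\sigma|-\operatorname{Re}\sigma\le|\sigma|^2/2$.

Let $\zeta$ be a root of $\zeta^2-2\nu\zeta+\nu$ and put $\omega=1-1/\zeta$, so that $\sigma=-\omega^2$. If $|\zeta|>1$, then $\operatorname{Re}\omega>|\omega|^2/2$. This gives $|\sigma|-\operatorname{Re}\sigma=2(\operatorname{Re}\omega)^2>|\sigma|^2/2$, a contradiction.

The sum $\chi_j(\nu)$ of the $j$th powers of the two roots is a real polynomial of degree $j$, and we have shown that $|\chi_j(\nu(\lambda))|\le2$ on $\Omega$. Since $\nu(0)\ge1+\varepsilon$, we have $\chi_j(\nu(0))\ge(1+\sqrt\varepsilon)^j$. Take $p_k(\lambda)=\chi_j(\nu(\lambda))/\chi_j(\nu(0))$ with $j=\lfloor k/\ell\rfloor$.

(b) The vector $u=(I-W)^{-1}\mathbf 1$ has entries in $[1,K]$ and satisfies $Wu\le(1-1/K)u$. So the resolvent has norm at most $2K^2$ where $|1-\lambda|\ge1-\varepsilon$. At the other points outside the interior of $\Omega$ its norm is at most $\Gamma K^2$, by (1.2). The length of $\partial\Omega$ is bounded, and Cauchy's integral formula gives the claim. □

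If $\Gamma$ and $K(W)$ are at most $C(n\kappa)^C$ and $s$ is an absolute constant, it follows that GMRES applied to $I-W$ reduces every residual by a factor $\tau\in(0,1)$ within
$$
C\sqrt{K(W)}\,\log(2n\kappa/\tau) \tag{1.3}
$$
steps. The square root cannot be improved even without elimination, since Jacobi eigenvalues can fill $[-1+1/K,\,1-1/K]$ arbitrarily densely.

## 2. Preconditioners that eliminate one entry per row

**Theorem 2.1.** *Let $A$ be a diagonally dominant Stieltjes matrix and let $|T_i|\le2$ for all $i$. Let $B=L+U$ with $L,U\ge0$, and put $W=(I-L)^{-1}U$. In particular, $W$ may be $B$ or $H$. Then the eigenvalues of $I-W$ lie in $\mathcal C_{500}$, and GMRES satisfies* (1.3).

**Proof.** The splitting of $I-B$ is regular, so $W\ge0$ and $\rho(W)<1$. From $(I-W)^{-1}=(I-B)^{-1}(I-L)$ we get $K(W)\le K(B)\le\Lambda$. It remains to verify (1.2).

*Step 1: weights.* Put $w=(I-B^T)^{-1}\mathbf 1$ and $v=A^{-1}\mathbf 1$. Since $AP^T=I-B^T$, we have $P^Tw=v$. Therefore
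$$
Q_{ki}=w_ip_{ik}/v_k
$$
defines a stochastic matrix. We use the inner product $\langle x,y\rangle=\sum\pi_j\bar x_jy_j$, with $\pi_j=w_jv_j$, and its norm. With $D=\operatorname{diag}(w)$, put
$$
\mathcal L=D^{-1}(I-B)^TD,\qquad \mathcal U=D^{-1}U^TD.
$$
For $y\in\mathbb C^n$ and $x=P^TDy$ we have
$$
\langle Qy,\mathcal Ly\rangle=x^*Ax\in\mathbb R. \tag{2.1}
$$

Introduce an extra index $0$ and set $y_0=0$. Define
$$
F_{ij}=w_ib_{ij}v_j,\qquad F_{i0}=w_i(P\mathbf 1)_i,\qquad \mathcal D(y)=\sum_{i\ge1,\,j\ge0}F_{ij}|y_i-y_j|^2.
$$
Row $i$ of $F$ sums to $\pi_i$, column $j\ge1$ sums to at most $\pi_j$, and $F_{i0}\ge\pi_i/\Lambda$. Hence
$$
\|y\|^2/\Lambda\le\mathcal D(y)\le2\operatorname{Re}\langle y,\mathcal Ly\rangle. \tag{2.2}
$$

*Step 2: the use of $|T_i|\le2$.* We claim that
$$
\|y-Qy\|^2\le5\mathcal D(y). \tag{2.3}
$$
Put $g_{kj}=-a_{kj}v_kv_j$ for $j\ne k$, and $g_{k0}=v_k$. For fixed $k$ these numbers sum to $d_k=a_{kk}v_k^2$. By (1.1), $F_{ij}=0$ for $j\in T_i$, and
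$$
F_{ij}=\sum_{k\in T_i}Q_{ki}g_{kj}\qquad(j\notin T_i,\ j\ge0).
$$
Also $\pi_k\le Q_{kk}d_k$, because $p_{kk}a_{kk}\ge1$. If $T_i=\{i,k\}$ with $k\ne i$, then $(PA)_{ik}=0$ gives $Q_{ki}=Q_{ii}g_{ik}/d_k\le Q_{ii}$.

By convexity, the left side of (2.3) is at most the sum of $\pi_kQ_{ki}|y_i-y_k|^2$ over these pairs $(i,k)$. If $i\notin T_k$, then
$$
\pi_kQ_{ki}\le Q_{kk}g_{ki}\le F_{ki},
$$
so all such pairs together contribute at most $\mathcal D(y)$. If $T_k=T_i$, then for $j\notin T_i$,
$$
F_{ij}\ge Q_{ki}(g_{ij}+g_{kj})\ge Q_{ki}F_{kj}.
$$
Using $\pi_k=\sum_jF_{kj}$, we obtain
$$
\pi_kQ_{ki}|y_i-y_k|^2\le2\sum_{j\ge0}\big(F_{ij}|y_i-y_j|^2+F_{kj}|y_k-y_j|^2\big).
$$
Sets of this second kind are disjoint, and each gives two ordered pairs. They contribute at most $4\mathcal D(y)$, which proves (2.3). Together with (2.1) this gives
$$
|\operatorname{Im}\langle y,\mathcal Ly\rangle|\le\sqrt{5\mathcal D(y)}\,\|\mathcal Ly\|. \tag{2.4}
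$$

*Step 3: the resolvent.* Let $\lambda\notin\mathcal C_{500}\cup\{0\}$ and $\sigma=\lambda/(1-\lambda)$. Then $|\sigma|\le1/8$ and $|\operatorname{Im}\sigma|\ge20|\sigma|^{3/2}$. Take $y$ with $\mathcal D(y)=1$, and put
$$
\delta=\sqrt\Lambda\,\|(\mathcal L-\sigma\mathcal U)y\|,\qquad Z=\sum_{i,j}w_iu_{ij}v_j|y_i|^2.
$$
Since $w_iu_{ij}v_j\le F_{ij}$, the Cauchy–Schwarz inequality gives $\|\mathcal Uy\|\le\sqrt Z$ and $|\langle y,\mathcal Uy\rangle-Z|\le\sqrt Z$. Thus both $\|\mathcal Ly\|$ and $|\langle y,\mathcal Ly\rangle-\sigma Z|$ are at most $|\sigma|\sqrt Z+\delta$.

Suppose that $\delta\le1/8$. By (2.2), $|\sigma|(Z+\sqrt Z)\ge3/8$, so $Z\ge1$ and $1/Z\le6|\sigma|$. By (2.4), $|\operatorname{Im}\sigma|Z\le4(|\sigma|\sqrt Z+\delta)$. Therefore
$$
|\operatorname{Im}\sigma|\le10|\sigma|^{3/2}+4\delta,
$$
and $\delta\ge|\operatorname{Im}\sigma|/8$. The last inequality also holds when $\delta>1/8$. As $\|y\|\le\sqrt\Lambda$, we conclude that
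$$
\|(\mathcal L-\sigma\mathcal U)^{-1}\|\le8\Lambda/|\operatorname{Im}\sigma|.
$$

We have $1\le w_j\le n\Lambda$ and $\max v_j/\min v_j\le\Lambda$. So undoing the diagonal scalings, transposing and changing the norm cost a factor of at most $C(n\kappa)^C$. The identity
$$
I-W-\lambda I=(1-\lambda)(I-L)^{-1}(I-B-\sigma U)
$$
now gives (1.2), and Lemma 1.1 applies. □

The theorem covers the preconditioners of [12,8,10] and all $(n-1)^n$ choices of [15, Section 2], including the cyclic, the "Good" and the optimal one.

## 3. Loss of acceleration under multiple elimination

With two entries per row, elimination can split a path into two interleaved paths. The Markov chain $B$ then travels out along one and returns along the other. We choose the weights so that the round trip takes a nearly deterministic time, which puts an eigenvalue of $I-B$ close to the imaginary axis. Write $D_A$ for the diagonal part of $A$.

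**Lemma 3.1.** *There is an absolute constant $M\ge4$ with the following property. Let $\lambda=\varrho e^{\mathrm i\phi}$, with $\varrho>0$ and $0<\phi<\pi/2$. Put $q=\lceil7/\cos\phi\rceil$ and $n=4q+2$, and assume that $n\varrho M^{n+1}\le1$. Then there are a tridiagonal, diagonally dominant Stieltjes matrix $A$ of order $n$ and sets with $|T_i|\le3$ such that:*

(a) *$1-\lambda$ is an eigenvalue of $B$, and $(1-\lambda)^2$ is an eigenvalue of $H$;*

(b) *$K(B)\le2100/\operatorname{Re}\lambda$ and $\lambda_{\min}(D_A^{-1}A)\ge\operatorname{Re}\lambda/(1000M^n)$;*

(c) *$1\le a_{ii}\le C\big(\varrho^{-2}+(\sin\phi)^{-n}\big)$ for all $i$.*

**Proof.** Note that $n\le5q$ and $n\le34/\cos\phi$. For parameters $t\ge M^{n+1}$ and $\beta>0$, put $a_{j,j+1}=a_{j+1,j}=-g_j$, where
$$
g_j=\begin{cases}tM^{j+1},&4\mid j,\\ M^j,&\text{otherwise.}\end{cases}
$$
Let $R_i=\sum_{j=i}^{n-1}1/g_j$, so that $1/M\le R_1\le2/M$. Choose the diagonal so that all row sums vanish, except the last, which is $\gamma=(e^\beta-1)/R_1$. Take $T_2=\{2\}$ and $T_{n-1}=\{n-1\}$. For the other rows take
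$$
T_i=\{i,i+1,i+2\}\quad(i\text{ odd}),\qquad T_i=\{i-2,i-1,i\}\quad(i\text{ even}).
$$

Let $X$ consist of the indices congruent to $0$ or $1$ modulo $4$, and let $Y$ be its complement. Regard the $g_j$ as conductances. Eliminating $T_i\setminus\{i\}$ replaces three conductances in series by one. So for $i\in X$, row $i$ of $I-B$ is the corresponding row of the Laplacian of the path $X\cup\{n\}$, with series conductances, divided by its diagonal entry $d_i$. For $i\in Y$ the same holds for the path $\{1\}\cup Y$, with $\gamma$ added to the last diagonal entry. The matrices $J_X=(I-B)[X]$ and $J_Y=(I-B)[Y]$ are thus tridiagonal, with positive eigenvalues.

We have $(J_X^{-1})_{ij}=R_{\max(i,j)}d_j$. Moreover $d_1\le M$, and for $i\in\{4l,4l+1\}$, $l=1(1)q$,
$$
d_i=tM^{4l+1}(1+O(1/M)),\qquad R_i=M^{-4l-1}(1+O(1/M)).
$$
The matrix $t^{-1}J_X^{-1}$ is similar to the symmetric matrix with entries $t^{-1}\sqrt{d_id_j}\,R_{\max(i,j)}$. Its entries between different groups $l,l'$ are $O(M^{-2|l-l'|})$, where the index $1$ forms group $0$. It therefore differs by $O(1/M)$ in norm from the direct sum of a zero and $q$ all-ones blocks of order $2$.

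For $J_Y$, the diagonal entries of the inverse are at most $d_iR_1$, and the last one is also at most $d_n/\gamma$. This gives $\operatorname{tr}J_Y^{-1}\le1+R_1\sum_{i\le n}2M^i\le t$.

Fix $M$ large enough. The eigenvalues $x_1,\dots,x_n$ of $J_X^{-1}\oplus J_Y^{-1}$ then satisfy
$$
0<x_j\le2.4t\ \text{ for all }j,\qquad x_j\ge1.6t\ \text{ for at least }q\text{ indices}. \tag{3.1}
$$

(a) Consider the equation $(I-B)f=\lambda f$. Its rows in $X$ determine $f$ on $X$ from $f_n$, and its rows in $Y$ determine $f$ on $Y$ from $f_1$. A corner cofactor of a tridiagonal matrix does not involve the diagonal. Cramer's rule and the values at $\lambda=0$ therefore give
$$
f_1=\frac{f_n}{\det(I-\lambda J_X^{-1})},\qquad f_n=\frac{e^{-\beta}f_1}{\det(I-\lambda J_Y^{-1})},
$$
where we used $1/(1+\gamma R_1)=e^{-\beta}$. This is the classical passage-time formula for birth and death chains [9]. Hence $\lambda$ is an eigenvalue of $I-B$ if
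$$
\Phi:=-\sum_j\arg(1-\lambda x_j)=2\pi,\qquad \Psi:=-\sum_j\log|1-\lambda x_j|=\beta. \tag{3.2}
$$

The functions $\Phi$ and $\Psi$ are continuous on the rectangle
$$
\frac1{n\varrho}\le t\le\frac{\cos\phi}{1.6\varrho},\qquad \frac{\cos\phi}{20}\le\beta\le1+n\log\frac1{\sin\phi},
$$
and all terms of $\Phi$ are positive. At the smallest $t$, each term is at most $\arcsin(2.4/n)$, so $\Phi<2\pi$. At the largest $t$, at least $q$ indices have $\varrho x_j\ge\cos\phi$. Each of them contributes at least $\pi/2-\phi\ge\cos\phi$, so $\Phi\ge7>2\pi$.

Throughout the rectangle $\varrho x_j\le1.5\cos\phi$, so
$$
\sin^2\phi\le|1-\lambda x_j|^2\le1-\tfrac12\varrho x_j\cos\phi.
$$
By (3.1), this gives $0.08\cos\phi\le\Psi\le n\log(1/\sin\phi)$. Thus $\Phi-2\pi$ has opposite signs on one pair of opposite sides, and $\Psi-\beta$ has opposite signs on the other pair. By the Poincaré–Miranda theorem they have a common zero. We fix $t,\beta$ accordingly, so that (3.2) holds.

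Give each index its rank in $X\cup\{n\}$ or in $\{1\}\cup Y$. The ranks agree at $1$ and at $n$, since $|X|=|Y|$. A nonzero $b_{ij}$ raises the rank by one if $j>i$ and lowers it by one if $j<i$. So, if $L,U$ are the triangular parts of $B$, then $B$ is diagonally similar to $\mu L+\mu^{-1}U$ for $\mu=1-\lambda$. It follows that $\mu^2(I-L)-U$ is singular. This is Young's argument for consistent orderings [18].

(b) The number $K(B)$ is the largest expected lifetime of the substochastic chain $B$. The expected number of visits to a state is largest when the chain starts there. Hence one stay in $X$ and one stay in $Y$ together take at most $\operatorname{tr}J_X^{-1}+\operatorname{tr}J_Y^{-1}\le2.4nt$ steps on average. A stay in $Y$ that starts at $n$ ends the chain with probability $1-e^{-\beta}\ge\cos\phi/40$. Therefore
$$
K(B)\le2.4nt\,(1+40/\cos\phi)\le2100/\operatorname{Re}\lambda.
$$
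Also $(A^{-1})_{ii}=R_i+1/\gamma$ and $\gamma\ge\cos\phi/20$, so
$$
\operatorname{tr}(A^{-1}D_A)\le1+42ntM^n/\cos\phi\le1000M^n/\operatorname{Re}\lambda.
$$

(c) This follows from $1\le g_j\le tM^n\le\varrho^{-2}$ and $\gamma\le Me^\beta$. □

**Theorem 3.2.** *For every $\eta\in(0,\frac12]$ there is a constant $C_\eta$ with the following property. Let $K$ be sufficiently large, and let $W$ stand for either $B$ or $H$. There are a tridiagonal, diagonally dominant Stieltjes matrix $A$, with $n,\kappa\le K^C$, and sets with $|T_i|\le3$, such that:*

(a) *$K(W)\le K$, and $D_A^{-1/2}AD_A^{-1/2}$ has condition number at most $K^{1+\eta}$;*

(b) *for some real $r_0\ne0$, every real polynomial $p$ with $p(0)=1$ and degree at most $K/(\log K)^{C_\eta}$ satisfies*
$$
\|p(I-W)r_0\|_2\ge\tfrac12\|r_0\|_2.
$$

**Proof.** *Step 1: a curve of eigenvalues.* Put $\varepsilon=2100/K$ and $\alpha=68(\log M)/\eta$. On the half-disc $\Delta=\{|\zeta|\le r,\ \operatorname{Re}\zeta\le0\}$ define
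$$
\psi(\zeta)=\zeta\,\big(\log(-1/\zeta)\big)^{-\alpha},\qquad\psi(0)=0.
$$
For $y>0$ we have
$$
\arg\psi(\mathrm iy)=\frac\pi2-\alpha\arctan\frac{\pi}{2\log(1/y)}.
$$
Fix $r=r(\eta)<\frac12$ so small that, for $0<y\le r$, this argument exceeds $\pi/4$, its cosine is at least $\alpha/\log(1/y)$, and $|\psi(\mathrm iy)|\le y/2$. Consider the points
$$
\lambda_y=\varepsilon+\psi(\mathrm iy)=\varrho e^{\mathrm i\phi},\qquad\varepsilon^2\le y\le r.
$$

If $|\psi(\mathrm iy)|\le\varepsilon$, then $\varrho\le2\varepsilon$ and $\cos\phi\ge\frac12$. Otherwise $\varrho\le y$ and $\cos\phi\ge\alpha/\log(1/y)$. For large $K$, both cases give $\cos\phi\ge\alpha/\log(1/\varrho)$. The order $n$ in Lemma 3.1 thus satisfies $M^n\le\varrho^{-\eta/2}$, and $n\varrho M^{n+1}\le\varrho M^{3n}\le1$.

So the lemma applies to each $\lambda_y$. Since $K(H)\le K(B)$ and $\lambda_{\max}(D_A^{-1}A)\le2$, every direct sum of the resulting blocks satisfies (a). Furthermore $\sin\phi\ge\varepsilon^3$, and either $n\le68$ or $\sin\phi\ge\frac12$. By Lemma 3.1(c), all diagonal entries lie in $[1,K^C]$. Hence every such direct sum has $\kappa\le K^C$.

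*Step 2: polynomials on the curve.* Let $p$ be real of degree $d$, with $p(0)=1$ and $|p(\lambda_y)|\le\frac12$ for all these $y$. The function
$$
h(\zeta)=\log|2p(\varepsilon+\psi(\zeta))|
$$
is subharmonic in $\Delta$. It is nonpositive on the diameter, except possibly on the gap $[-\mathrm i\varepsilon^2,\mathrm i\varepsilon^2]$.

The Bernstein–Walsh inequality [16] says that a polynomial of degree $d$, bounded by $1$ on a fixed nondegenerate arc, is at most $e^{C'd}$ on a fixed bounded set. Applied to the arc $\psi(\mathrm i[r/2,r])$, it gives $h\le C'd$ on $\Delta$, with $C'$ depending only on $\eta$.

There is a number $x_0\in[\varepsilon,\varepsilon\log^\alpha(1/\varepsilon)]$ with $\psi(-x_0)=-\varepsilon$. Seen from $-x_0$, the semicircle has harmonic measure at most $2x_0/r$, and the gap at most $\varepsilon^2/x_0\le x_0$. Therefore
$$
\log2=h(-x_0)\le C'd\,(1+2/r)\,x_0.
$$
For large $K$ this forces $d>2k$, where $k=\lfloor K/(\log K)^{\alpha+1}\rfloor$.

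*Step 3: one system and one residual.* Put $\theta_y=\lambda_y$ if $W=B$, and $\theta_y=1-(1-\lambda_y)^2$ if $W=H$. The real polynomials of degree at most $k$ with $p(0)=1$ form an affine space of dimension $k$. By Step 2, its closed convex subsets $\{p:|p(\theta_y)|\le\frac12\}$ have no common point. Finitely many of them have a bounded intersection. By compactness and Helly's theorem, some $k+1$ of them, belonging to points $\theta_0,\dots,\theta_k$, have no common point.

The set of vectors that dominate $(|p(\theta_j)|^2)_j$ for some $p$ is convex and misses $(-\infty,\frac14]^{k+1}$. Separating these two sets, as in the normal case treated in [7], gives weights $\omega_j\ge0$ of sum one with
$$
\sum_j\omega_j|p(\theta_j)|^2\ge\tfrac14\quad\text{for all such }p.
$$
Form the direct sum of the corresponding blocks. Let $f$ consist of their unit eigenvectors multiplied by $\sqrt{\omega_j}$. Finally, take two copies of this matrix and $r_0=(\operatorname{Re}f,\operatorname{Im}f)$. Then (b) holds with $C_\eta=\alpha+1$, and the order is $O(K\log K)$. □

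If the eigenvectors are normalized in the energy norm, the same proof gives (b) for the energy norm of the error. On these systems, diagonally scaled conjugate gradients halve that norm in $O(K^{(1+\eta)/2})$ steps. So eliminating two entries per row can nearly square the number of Krylov steps, although it never increases the Jacobi or Gauss–Seidel spectral radius.

## 4. Shifted preconditioners for Krylov subspace methods

We now build the preconditioner from $A+E$, where $E=\operatorname{diag}(E_j)$ is positive, and apply it to $A$. Diagonal shifts were used by Manteuffel [11] to stabilize incomplete factorizations. Here the shift confines the spectrum to a cusp. Let $\widehat G_T$ be the bordered inverse of $(A+E)[T]$, and put
$$
e_i^T\widehat P=e_i^T\widehat G_{T_i},\qquad\widehat B=I-\widehat PA. \tag{4.1}
$$

**Lemma 4.1.** *Suppose that $\widehat PE\mathbf 1\ge\frac12\mathbf 1$. Then $\widehat B\ge0$, $\rho(\widehat B)<1$ and $K(\widehat B)\le2\|A^{-1}E\|_\infty$. Moreover, $\widehat B$ satisfies* (1.2) *with an absolute constant $s$ and $\Gamma=C(n\max E_j/\min E_j)^{1/2}$.*

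**Proof.** By (1.1) applied to $A+E$, the matrix $N=I-\widehat P(A+E)$ is nonnegative. Hence $\widehat B=N+\widehat PE\ge0$. The inequality $(I-\widehat B)A^{-1}E\mathbf 1\ge\frac12\mathbf 1$ gives the claims on $\rho(\widehat B)$ and $K(\widehat B)$.

From $\widehat B\mathbf 1\le\mathbf 1$ we get $N\mathbf 1\le\frac12\mathbf 1$. The matrices $R_l=N^{l-1}\widehat PE\ge0$, $l\ge1$, therefore satisfy
$$
R_l\mathbf 1\le2^{1-l}\mathbf 1,\qquad R_1\mathbf 1\ge\tfrac12\mathbf 1,\qquad R:=\sum_lR_l=(A+E)^{-1}E.
$$
For $|\lambda|\le\frac15$ and $z=1/(1-\lambda)$ we have
$$
I-\widehat B-\lambda I=(1-\lambda)(I-zN)\Big(I-\sum_lz^lR_l\Big). \tag{4.2}
$$

Use the inner product with weights $E_j$, and let $\|x\|=1$. The matrix $R$ is self-adjoint and $R\mathbf 1\le\mathbf 1$. Hence $\mathcal D=\langle x,(I-R)x\rangle$ is real, and
$$
\sum_{j,k}E_jR_{jk}|x_j-x_k|^2\le2\mathcal D.
$$
Put $Z_l=\sum_jE_j(R_l\mathbf 1)_j|x_j|^2\le2^{1-l}$. Since $R_l\le R$, the Cauchy–Schwarz inequality gives $|\langle x,R_lx\rangle-Z_l|\le\sqrt{2Z_l\mathcal D}$. We also have
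$$
|z^l-1|\le Cl(5/4)^l|\lambda|,\qquad|z^l-1-l\lambda|\le Cl^2(5/4)^l|\lambda|^2.
$$
As $5/4<\sqrt2$, summation over $l$ yields
$$
\Big\langle x,\Big(I-\sum_lz^lR_l\Big)x\Big\rangle=\mathcal D-\lambda Z+O\big(|\lambda|^2+|\lambda|\sqrt{\mathcal D}\big), \tag{4.3}
$$
where $Z=\sum_llZ_l\in[\frac12,4]$.

Let $\delta=|\mathcal D-\lambda Z|$, so that $\delta\ge|\operatorname{Im}\lambda|/2$ and $\mathcal D\le\delta+4|\lambda|$. The error term in (4.3) is then $O(|\lambda|^{3/2}+|\lambda|^{1/2}\delta)$. Outside $\mathcal C_s$ this is $O(\delta/\sqrt s)$, which is at most $\delta/2$ for a large absolute $s\ge5$.

So (4.3) has modulus at least $|\operatorname{Im}\lambda|/4$. The last factor in (4.2) therefore has an inverse of weighted norm at most $4/|\operatorname{Im}\lambda|$. Since $\|(I-zN)^{-1}\|_\infty\le8/3$, a change of norm gives (1.2). □

### 4.1. An optimal choice and a local choice

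The shift must be large enough for Lemma 4.1 and small enough to keep the Jacobi count. We show that an optimal choice of the sets supplies such a shift.

Let $\mathcal T$ be any family of sets covering $\{1,\dots,n\}$. Call a real matrix $P_0$ *admissible* if each of its rows is supported in a member of $\mathcal T$, $I-P_0A\ge0$, and $\rho(I-P_0A)<1$. Let $K_*$ be the infimum of $K(I-P_0A)$ over admissible matrices. If $\mathcal T$ consists of all sets of size at most $m+1$, every preconditioner (1.1) that eliminates at most $m$ entries per row is admissible.

Consider the linear program
$$
\text{maximize }\ \mathbf 1^Tu\quad\text{subject to}\quad G_TAu\le\mathbf 1\ \text{ for all }T\in\mathcal T. \tag{4.4}
$$
It has $n$ unknowns and $\sum_T|T|$ nontrivial constraints. Programs of this type are standard for Markov decision processes [4], and row-wise optimization of the spectral radius is treated in [14]. The additional fact we need is that the optimal vector satisfies $Au\ge0$.

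**Theorem 4.2.** *Let $A$ be a diagonally dominant Stieltjes matrix.*

(a) *Program* (4.4) *has a solution $u$. It satisfies $Au\ge0$ and $\|u\|_\infty=K_*$, and each $i$ lies in a set $T_i\in\mathcal T$ with $(G_{T_i}Au)_i=1$.*

(b) *With these sets and $E=\operatorname{diag}(Au)+\|A^{-1}\|_\infty^{-1}I$, the matrix $\widehat P$ is admissible and $K(\widehat B)\le4K_*$. GMRES applied to $\widehat PA$ reduces every residual by a factor $\tau$ within*
$$
C\sqrt{K_*}\,\log(2n\kappa/\tau)
$$
*steps, where $C$ does not depend on $A$ or $\mathcal T$.*

(c) *Suppose that all members of $\mathcal T$ have size at most $m+1$. Choose instead $T_i\in\mathcal T$ to maximize $(G_T)_{ii}$, and put $E_i=1/(G_{T_i})_{ii}$. Then* (b) *holds with $(m+1)K_*$ in place of $K_*$.*

**Proof.** (a) The vector $0$ is feasible. For any selection (1.1) from $\mathcal T$, a feasible $u$ satisfies $(I-B)u\le\mathbf 1$, hence $u\le(I-B)^{-1}\mathbf 1$. So an optimal $u$ exists.

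The constraints read $u\le\mathbf 1+\Pi_Tu$, and their right sides are nondecreasing in $u$. If none were tight in row $i$, we could increase $u_i$. This gives $T_i$, which must contain $i$.

The vector $h=\mathbf 1+\Pi_{T_i}u$ satisfies $h\ge u$ and $h_i=u_i$. Since $A$ is a Z-matrix and row $i$ of $A\Pi_{T_i}$ vanishes,
$$
(Au)_i\ge(Ah)_i=(A\mathbf 1)_i\ge0.
$$

Let $P_*,B_*$ be the matrices (1.1) for these sets. Then $u=(I-B_*)^{-1}\mathbf 1$, so $K_*\le\|u\|_\infty\le\Lambda$. Conversely, let $p^T$ be row $i$ of an admissible $P_0$, supported in $T$. Then
$$
p^T=p^TAG_T\le e_i^TG_T.
$$
As $Au\ge0$, we get $P_0Au\le\mathbf 1$. Since $(P_0A)^{-1}\ge0$, it follows that $u\le(P_0A)^{-1}\mathbf 1$. Thus $\|u\|_\infty=K_*$.

(b) Let $T=T_i$ and $r=Au$. Then
$$
0\le r\le E\mathbf 1,\qquad G_Tr\le\mathbf 1,\qquad(G_Tr)_i=1. \tag{4.5}
$$
Apply the identity $G_T=\widehat G_T+\widehat G_TEG_T$ to $r$. Row $i$ gives $1\le2(\widehat G_TE\mathbf 1)_i$, so Lemma 4.1 applies. From $\|A^{-1}E\|_\infty\le K_*+1\le2K_*$ we obtain $K(\widehat B)\le4K_*$.

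Also $(Au)_i/a_{ii}\le(G_TAu)_i=1$, so $\max E_j/\min E_j\le1+\Lambda$. Estimate (1.3) now gives the bound for GMRES.

(c) Diagonal dominance gives $(G_T)_{ji}\le(G_T)_{ii}\le1/E_i$ for all $T\in\mathcal T$. Hence (4.5) holds for $T=T_i$ and $r=E_ie_i$, and Lemma 4.1 applies again. The same inequality gives $G_TE\mathbf 1\le(m+1)\mathbf 1$. Therefore
$$
A^{-1}E\mathbf 1=(I-B_*)^{-1}P_*E\mathbf 1\le(m+1)u.
$$
Finally, every $E_i$ lies between the extreme eigenvalues of $A$, and (1.3) applies. □

Take for $\mathcal T$ the $n$ sets of a given multiindexed preconditioner. Rule (c) then uses only local inverses, at a cost of $O(m^3n)$ operations. This is the same order as the construction of $S$ in [15].

The optimal choice in [15] is defined through the spectral radius. The result carries over to that criterion.

**Corollary 4.3.** *Let $\rho_*$ be the least value of $\rho(B)$ over all eliminations of at most $m$ entries per row. There are a matrix $\widehat P\ge0$, with at most $m$ off-diagonal entries per row, and polynomials $p_k$ of degree at most $k$, with $p_k(0)=1$ and depending only on $\rho_*$, such that*
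$$
\rho\big(p_k(\widehat PA)\big)\le C\exp\big(-ck\sqrt{1-\rho_*}\big).
$$

**Proof.** Let $\mathcal T$ consist of all sets of size at most $m+1$, and let $B_0$ attain $\rho_*$. Put $t=(1+\rho_*)/2$ and $v=A^{-1}\mathbf 1$. Starting from $y=0$, iterate
$$
y\mapsto t^{-1}\Big(v+\min_{T\in\mathcal T}\Pi_Ty\Big),
$$
with the minimum taken componentwise. The iterates increase and are bounded by $(tI-B_0)^{-1}v$. They stay in the cone $\{y:Ay\ge0\}$. Indeed, $A\Pi_T=\Pi_T^TA$, and the cone is closed under minima because $A$ is a Z-matrix.

The limit satisfies $y>0$, $Ay\ge0$ and $\min_T\Pi_Ty\le ty$. A set attaining the minimum in row $i$ contains $i$, since otherwise $(\Pi_Ty)_i=y_i$. So some selection (1.1) has $By\le ty$.

With $Y=\operatorname{diag}(y)$, the Stieltjes matrix $YAY$ is diagonally dominant and has $K_*\le2/(1-\rho_*)$. Apply Theorem 4.2(b) to it and transform back. By Lemma 4.1, the spectrum of $\widehat PA$ lies in $\mathcal C_s$ and in the disc $|1-\lambda|\le1-(1-\rho_*)/8$. Lemma 1.1(a) completes the proof. □

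## 5. Concluding remarks

Up to logarithmic factors, Theorems 2.1 and 3.2 determine the worst-case Krylov count of the schemes (1.1) on diagonally dominant Stieltjes matrices. It is $\sqrt K$ for $m\le1$ and $K$ for every $m\ge2$. The exact logarithmic factor for $m\ge2$ is not determined here.

The examples of Section 3 are block diagonal and have strongly varying coefficients. They concern $(I+S)A$ scaled to unit diagonal, and its Gauss–Seidel splitting. They do not settle the particular pattern $T_i=\{i-1,i,i+1\}$ of [15, Section 4].

The linear program (4.4) will usually cost more than solving the system once. We do not know whether a local rule such as Theorem 4.2(c) can avoid the factor $m+1$. We have not tried to make the absolute constants small.
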